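# Quasimonotone and set-valued pseudomonotone operators in the Bregman Proximal Point Algorithm: regularity in place of the cutting plane property

Claude

*Autonomous unpublished manuscript*

**Abstract** Langenberg (J Glob Optim 47:537–555, 2010) proved convergence of an inexact interior Bregman Proximal Point Algorithm for pseudomonotone\* operators. That hypothesis supplies the cutting plane property, which saddle-point operators usually lack. We replace it by regularity of the operator and a growth condition on the kernel.

For a locally Lipschitz operator which is merely quasimonotone and has a Minty point, every cluster point is a solution, and the iterates converge unless the operator vanishes at all cluster points. This holds for all barrier kernels and feasible sets of the Kaplan–Tichatschke construction, with both summable and relative errors. The statement becomes false for Hölder continuous operators with any exponent below one, even weakly monotone ones, when summable errors are admitted.

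For solvable problems with set-valued pseudomonotone operators (locally bounded, with closed graph and nonempty convex values) we prove convergence in two cases. In the first, the operator is weakly monotone and the barrier is Hölder continuous with exponent above 1/2. Relative errors are allowed here if the feasible set is polyhedral near a solution. In the second, the operator is semialgebraic, the barrier is of entropy type, and the errors are summable.

**Keywords** Quasimonotone operators · Pseudomonotone operators · Variational inequalities · Bregman distances · Cutting plane property

**Mathematics Subject Classification** 47J20 · 65K10 · 90C26 · 90C33

## 1 Introduction

For $K\subset\mathbb R^n$ and $\mathcal T:K\to2^{\mathbb R^n}$, the variational inequality $VI(K,\mathcal T)$ asks for

$$u\in K \text{ and } t\in\mathcal T(u)\quad\text{with}\quad\langle t,x-u\rangle\ge0\quad\forall\,x\in K.\tag{1}$$

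We write $SOL(K,\mathcal T)$ for its solution set. The following conditions are in force throughout.

**Assumption A**

(A.1) $K$ is closed and convex, and $\operatorname{int}K\neq\emptyset$.

(A.2) $\mathcal T$ is locally bounded, has a closed graph, and has nonempty convex values on $K$.

(A.3) There is a *Minty point* $x^*\in K$, that is, $\langle t,y-x^*\rangle\ge0$ for all $y\in\operatorname{int}K$ and $t\in\mathcal T(y)$.

**Definition 1** (cf. [7,8]) Let $x,y$ range over $K$, and let $t^x\in\mathcal T(x)$, $t^y\in\mathcal T(y)$ be arbitrary. The operator $\mathcal T$ is

- *quasimonotone* if $\langle t^x,y-x\rangle>0$ implies $\langle t^y,y-x\rangle\ge0$;
- *pseudomonotone* if $\langle t^x,y-x\rangle\ge0$ implies $\langle t^y,y-x\rangle\ge0$;
- *pseudomonotone\** if it is pseudomonotone and $\langle t^x,y-x\rangle=\langle t^y,y-x\rangle=0$ implies that $\mathcal T(y)$ contains a positive multiple of $t^x$;
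- *weakly monotone* if $\langle t^x-t^y,x-y\rangle\ge-L\|x-y\|^2$ for a fixed $L$.

The usual analysis of the Bregman Proximal Point Algorithm (BPPA) shows that a cluster point $u$ satisfies $\langle t,x^*-u\rangle=0$ for some $t\in\mathcal T(u)$. The *cutting plane property* (CPP) says that such a point is a solution. Langenberg [8] obtains it from pseudomonotonicity\*. It fails already for $\mathcal T(x)=(x_2,-x_1)$ on $\mathbb R\times\mathbb R_+$.

Several results avoid the CPP. An interior solution makes it unnecessary [8,11,16]. Limits of convergent runs are solutions, and certain nonlinear feasible sets can be treated [9]. For monotone problems one can also use other regularizations [1,4]. Interior proximal methods for quasimonotone problems are studied in [3,10,14], under supplementary hypotheses on the problem or the distance. Nonconvex minimization is treated in [5].

Closest to our argument is the work of Orabona [13], who proves convergence of optimistic multiplicative weights for smooth convex–concave problems on products of simplices. From there we take the idea of bounding $\langle t,u-y\rangle$, for $t\in\mathcal T(y)$, by the components of $y$ in which optimality fails at $u$. His proof uses monotonicity, Lipschitz continuity and the explicit entropic update.

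Our aims are the following. To our knowledge, the results are not contained in the works above.

- We pass from pseudomonotone\* to **quasimonotone** operators, provided they are locally Lipschitz (Theorem 2). All kernels constructed in [8, Sect. 2.1] and both error criteria of [8] are retained.
- We remove the CPP for **set-valued** pseudomonotone operators which are weakly monotone or semialgebraic (Theorem 3). Weak monotonicity is the condition already used in [8] to make the subproblems well posed. The kernel and the relative error are restricted as in (A.7) and (A.8) below.
- We show that in Theorem 2 the **Lipschitz condition cannot be relaxed** to any Hölder condition, even together with weak monotonicity (Theorem 4).

We first relate (A.3) to solvability.

**Lemma 1**

(a) *If $u\in K$ is not a solution, there is $d$ with $u+d\in\operatorname{int}K$ and $\max_{t\in\mathcal T(u)}\langle t,d\rangle<0$.*

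(b) *Every Minty point is a solution.*

(c) *A solution $u$ is a Minty point if $\mathcal T$ is pseudomonotone, or if $\mathcal T$ is quasimonotone and (1) holds with $t\ne0$.*

*Proof* (a) The compact convex set $\mathcal T(u)$ misses the dual cone of $K-u$. Separation gives $d\in\operatorname{cl}\operatorname{cone}(K-u)$ with the strict inequality. Perturb and rescale $d$.

(b) If $u$ is not a solution, take $d$ from (a). By (A.2), $\mathcal T$ is upper semicontinuous, so $\langle t,d\rangle<0$ for $t\in\mathcal T(u+\lambda d)$ and small $\lambda>0$. Thus $u$ is not a Minty point.

(c) The first case is immediate. In the second, $\langle t,y-u\rangle>0$ for $y\in\operatorname{int}K$, and quasimonotonicity applies. □

For quasimonotone operators the whole sequence need not converge, even in the classical method.

**Example 1** Let $J$ be the rotation of $K=\mathbb R^2$ by $\pi/2$, and let $\mathcal T(x)=(\|x\|-1)_+Jx$. This operator is quasimonotone and locally Lipschitz, and $0$ is a Minty point. Suppose that $x^k=x^{k+1}+\mathcal T(x^{k+1})$ and $\|x^0\|>1$. Then $a_k=\|x^k\|-1$ is positive and

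$$(1+a_k)^2=(1+a_{k+1})^2(1+a_{k+1}^2).$$

Hence $a_k\downarrow0$ and $1/a_{k+1}-1/a_k$ is bounded, so $\sum a_k=\infty$. Each step turns by the angle $\arctan a_{k+1}$, always in the same sense. The cluster set is therefore the unit circle.

## 2 Bregman-like functions and the BPPA

### 2.1 Bregman-like functions

For $x\in K$ and $y\in\operatorname{int}K$ put $D_h(x,y)=h(x)-h(y)-\langle\nabla h(y),x-y\rangle$. We assume that the kernel $h:K\to\mathbb R$ has the following properties from [8, Definition 3].

(B.1) $h$ is continuous and strictly convex on $K$, and differentiable on $\operatorname{int}K$.

(B.2) If $D_h(z^l,w^l)\to0$ and one of the two sequences converges, then both converge to the same limit.

(B.3) $\nabla h(\operatorname{int}K)=\mathbb R^n$.

(B.4) There is $c_0$ with $\|x-y\|\le c_0(1+D_h(x,y))$ for all $x\in K$, $y\in\operatorname{int}K$.

Property (B.2) follows from (B.1) [16], and (B.4) from strong convexity.

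The standard examples are due to Kaplan and Tichatschke; see [6] and [8, Lemma 6]. Let $K=\{x:g_i(x)\le0,\ i\in I_1\cup I_2\}$ be given by finitely many constraints with a Slater point. The $g_i$ are affine for $i\in I_1$, and convex and $C^1$ for $i\in I_2$. Assume that

$$M=\{x\in K:\ g_i(x)=0\text{ for some }i\in I_2\}$$

contains no line segment. Then one takes

$$h(x)=\sum_i\phi(g_i(x))+\frac\kappa2\|x\|^2,\qquad\kappa>0.\tag{2}$$

Here $\phi$ is continuous, increasing and strictly convex on $(-\infty,0]$ and $C^1$ on $(-\infty,0)$, with $\phi'(t)\to\infty$ and $t\phi'(t)\to0$ as $t\uparrow0$.

We call $K$ *polyhedral near* $u$ if it coincides near $u$ with $u+\mathcal C$ for a polyhedral cone $\mathcal C$. In that case $2x-u\in K$ for $x\in K$ close to $u$. Convexity then gives (cf. [15])

$$D_h(u,x)\le h(u)-2h(x)+h(2x-u)\to0\qquad(x\to u).\tag{3}$$

In place of the remaining boundary axiom of [8] we use a quantitative version of it.

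**Definition 2** Let $\alpha\in(0,1]$. The kernel $h$ is *of type $\alpha$* if each $u\in K$ has at least one of the following properties.

(P$_\alpha$) $K$ is polyhedral near $u$, and there is a neighbourhood $V$ of $u$ such that $\int_1^\infty\mu_d(\tau)^\alpha\,d\tau<\infty$ for every unit vector $d$. Here, with $\sup\emptyset=0$,

$$\mu_d(\tau)=\sup\{s\in[0,1]:\ \exists\,x\in V\cap\operatorname{int}K\text{ with }x-sd\in K,\ -\langle\nabla h(x),d\rangle\ge\tau\}.$$

(R) $D_h(z,x)\to\infty$ as $x\to u$ in $\operatorname{int}K$, for every $z\in K\setminus\{u\}$.

The nonincreasing function $\mu_d$ measures the thickness of the boundary layer in which the slope of $h$ exceeds $\tau$.

**Lemma 2**

(a) *Every kernel (2) is of type 1.*

(b) *Let $h$ be of the form (2), or let $K$ be a polyhedron. If $h$ is locally Hölder continuous on $K$ with exponent $p\in(0,1)$, then it is of type $\alpha$ for all $\alpha\in(1-p,1]$.*

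*Proof* (a) First let $g_i(u)=0$ with $i\in I_2$, and let $z\in K\setminus\{u\}$. Then $\langle\nabla g_i(u),u-z\rangle>0$, since otherwise convexity would give $[u,z]\subset M$. All summands of (2) are convex, so

$$D_h(z,x)\ge\phi(g_i(z))-\phi(g_i(x))+\phi'(g_i(x))\langle\nabla g_i(x),x-z\rangle\to\infty\qquad(x\to u).$$

This is (R).

If $u\notin M$, then $K$ is polyhedral near $u$. For $i\in I_1$ put $b_i=-\langle\nabla g_i,d\rangle$. The condition $x-sd\in K$ implies $g_i(x)\le-sb_i$. For such $x$ in a small neighbourhood $V$ of $u$ and $s>0$, we obtain

$$-\langle\nabla h(x),d\rangle\le\psi(s):=C+\sum_{b_i>0}b_i\phi'(-sb_i).$$

The function $\psi$ is nonincreasing, and it is integrable on $(0,1]$ because $\phi$ is continuous at $0$. Since $\mu_d(\tau)$ is at most the measure of $\{s\in(0,1]:\psi(s)\ge\tau\}$, it is integrable too.

(b) By the first part of (a), only points near which $K$ is polyhedral remain. For $x,s$ as in the definition of $\mu_d(\tau)$ we have $s\tau\le h(x-sd)-h(x)\le Cs^p$. Hence $\mu_d(\tau)\le(C/\tau)^{1/(1-p)}$. □

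Thus $\phi(t)=-(-t)^p$ gives type 1 for all $p\in(0,1)$, and type $1/2$ for $p>1/2$. Barriers of entropy type, with $\phi(t)=(-t)\ln(-t)$ near $0$, give kernels of every type.

### 2.2 The inexact BPPA

We study Algorithm 4 of [8]. Its stopping test plays no role here, so we consider infinite sequences.

**Algorithm 1: Inexact BPPA for $VI(K,\mathcal T)$**

1. Choose $x^0\in\operatorname{int}K$.
2. Given $x^k$, find $x^{k+1},y^k\in\operatorname{int}K$ and $t^k\in\mathcal T(y^k)$ with

$$e^k:=t^k+\chi_k\big(\nabla h(x^{k+1})-\nabla h(x^k)\big),\qquad\|e^k\|\le\delta_k,\tag{4}$$

$$D_h(y^k,x^{k+1})\le\sigma D_h(y^k,x^k).\tag{5}$$

Because $y^k$ is interior, (4) is equivalent to the variational form used in [8]. For solvability of the subproblems see [8, Sect. 2.2].

**Assumption A (continuation)**

(A.4) $\sum_k\delta_k<\infty$ and $\sigma\in[0,1)$.

(A.5) $0<\underline\chi\le\chi_k\le\overline\chi<\infty$.

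In our setting the convergence theorem of [8] reads as follows.

**Theorem 1** (see [8, Theorems 6 and 7]) *Assume (A.1)–(A.5), and let $K$ and $h$ be as in (2). If $\mathcal T$ is pseudomonotone\*, then $\{x^k\}$ converges to a solution.*

## 3 The BPPA without the cutting plane property

From now on (A.1)–(A.5) hold, and $D_k:=D_h(y^k,x^k)$. In place of pseudomonotonicity\* we use one of three hypotheses.

**Assumption A (continuation)**

(A.6) $\mathcal T$ is single-valued, quasimonotone and locally Lipschitz, and $h$ is of type 1.

(A.7) $\mathcal T$ is pseudomonotone and weakly monotone, and $h$ is of type $1/2$. Either $\sigma=0$ or $K$ is polyhedral near $x^*$.

(A.8) $\mathcal T$ is pseudomonotone with semialgebraic graph, $h$ is of every type $\alpha\in(0,1]$, and $\sigma=0$.

### 3.1 Basic estimates

The definition of $D_h$ and (4) give, for every $z\in K$,

$$D_h(z,x^{k+1})-D_h(z,x^k)=D_h(y^k,x^{k+1})-D_k+\chi_k^{-1}\langle t^k-e^k,z-y^k\rangle.$$

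By (5),

$$D_h(z,x^{k+1})\le D_h(z,x^k)-(1-\sigma)D_k+\chi_k^{-1}\langle t^k-e^k,z-y^k\rangle.\tag{6}$$

Parts (a) and (b) of the next lemma follow the lines of [8, Theorem 5].

**Lemma 3**

(a) *$\{D_h(z,x^k)\}$ converges for every Minty point $z$, and $\sum_kD_k<\infty$.*

(b) *The sequences $\{x^k\},\{y^k\},\{t^k\}$ are bounded, $y^k-x^k\to0$ and $x^{k+1}-x^k\to0$.*

(c) *If $h$ is of type $\alpha$, every cluster point $u\ne x^*$ satisfies (P$_\alpha$).*

(d) *If a cluster point $u$ is a Minty point and $K$ is polyhedral near $u$, then $x^k\to u$.*

*Proof* Put $a_k=D_h(z,x^k)$ and $\varepsilon_k=c_0\delta_k/\underline\chi$. By (B.4), $\|z-y^k\|\le c_0(2+a_k+D_k)$. For a Minty point $z$, (6) therefore yields

$$a_{k+1}\le(1+\varepsilon_k)a_k+2\varepsilon_k-(1-\sigma-\varepsilon_k)D_k.$$

Since $\sum\varepsilon_k<\infty$, the sequence $\{a_k\}$ is bounded. For large $k$ we then have $a_{k+1}\le a_k+C\varepsilon_k-\frac{1-\sigma}2D_k$, which proves (a).

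Boundedness follows from (B.4) and (A.2). Both $D_h(y^k,x^k)$ and $D_h(y^k,x^{k+1})$ tend to zero, so (B.2), applied along convergent subsequences, gives the rest of (b).

Boundedness of $D_h(x^*,x^k)$ excludes (R) at a cluster point $u\ne x^*$, which proves (c). In (d), the sequence $D_h(u,x^k)$ converges by (a), and its limit is zero by (3). Now apply (B.2). □

### 3.2 The operator near a point which is not a solution

For $u\in K$ define the closed set

$$W(u)=\{w\in K:\ \langle t,w-u\rangle\ge0\text{ for some }t\in\mathcal T(u)\}.$$

It contains $u$. The following estimate takes over the role of the CPP.

**Lemma 4** *Let $u\in K\setminus SOL(K,\mathcal T)$, and let $K$ be polyhedral near $u$. There is a constant $C$ such that*

$$\langle t,u-y\rangle\le C\operatorname{dist}(y,W(u))^\alpha\qquad\text{for all }y\in K\text{ near }u,\ t\in\mathcal T(y).\tag{7}$$

*Here $\alpha=1$ under (A.6), $\alpha=1/2$ under (A.7), and $\alpha$ is some number in $(0,1]$ under (A.8).*

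*Proof* Let $w$ be a point of $W(u)$ nearest to $y$, and put $\varepsilon=\|y-w\|$. Then $\varepsilon\le\|y-u\|$ and $\|w-u\|\le2\|y-u\|$.

*Case (A.6).* The map $x\mapsto\langle\mathcal T(x),u-x\rangle$ is locally Lipschitz. It therefore suffices to show that $\langle\mathcal T(w),u-w\rangle\le0$. This does not follow from quasimonotonicity alone, because $\langle\mathcal T(u),w-u\rangle$ may vanish.

Take $d$ from Lemma 1(a). Near $u$, the operator $\hat{\mathcal T}=\mathcal T/|\langle\mathcal T,d\rangle|$ is quasimonotone, has a Lipschitz constant $L$, and satisfies $\langle\hat{\mathcal T},d\rangle=-1$. Put $g(x)=\langle\hat{\mathcal T}(x),u-w\rangle$. Then $g(u)\le0$.

Suppose that $g(w)>0$, and let $\eta=g(w)/2$ and $x=u+\eta d$. If $w$ is close to $u$, then $x$ lies in $K$ and is close to $u$. We have

$$\langle\hat{\mathcal T}(w),x-w\rangle=g(w)-\eta>0.$$

By quasimonotonicity, $g(x)-\eta=\langle\hat{\mathcal T}(x),x-w\rangle\ge0$. Consequently

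$$\eta\le g(x)-g(u)\le L\|u-w\|\,\|d\|\,\eta,$$

which is impossible for $w$ close to $u$.

*Case (A.7).* For $\varepsilon=0$, (7) follows from pseudomonotonicity. For $0<\varepsilon<1$ put $\lambda=\sqrt\varepsilon$ and $y'=w+\lambda(u-w)$, and choose $t'\in\mathcal T(y')$. Since $y'\in W(u)$, pseudomonotonicity gives $\langle t',u-w\rangle\le0$. Hence

$$\langle t',y'-y\rangle\le\langle t',w-y\rangle\le C\varepsilon.$$

Also $\|y'-y\|^2\le C\varepsilon$, so weak monotonicity yields $\langle t,y'-y\rangle\le C'\varepsilon$. Now $y'-y=\lambda(u-y)+(1-\lambda)(w-y)$. Thus $\lambda\langle t,u-y\rangle\le C''\varepsilon$, which is (7).

*Case (A.8).* We use the Łojasiewicz inequality [2, Corollary 2.6.7]. It states that if $f,g$ are continuous semialgebraic functions on a compact semialgebraic set and $g^{-1}(0)\subset f^{-1}(0)$, then $|f|^N\le C|g|$ for some integer $N\ge1$ and some $C$.

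Apply it on $\{(y,t)\in\operatorname{gph}\mathcal T:\|y-u\|\le1\}$ to $f=\langle t,u-y\rangle_+$ and $g=\operatorname{dist}(y,W(u))$. Pseudomonotonicity gives the inclusion of the zero sets. □

Next we bound the distance to $W(u)$ using finitely many directions. No nondegeneracy of the constraints is needed.

**Lemma 5** *Let $u\in K\setminus SOL(K,\mathcal T)$, and let $K$ coincide near $u$ with $u+\mathcal C$, where $\mathcal C$ is a polyhedral cone. There are unit vectors $d_1,\dots,d_\nu\in\mathcal C$, $\nu\ge1$, and constants $c,C>0$ such that the following holds for all $y\in K$ near $u$.*

(a) *$\langle t,d_i\rangle\le-c$ for all $i$ and all $t\in\mathcal T(y)$.*

(b) *There are $s_i\in[0,C\|y-u\|]$ with $y-2s_id_i\in K$ for all $i$ and $\operatorname{dist}(y,W(u))\le2\sum_is_i$.*

*Proof* Call $d\in\mathcal C$ a *descent direction* if $\max_{t\in\mathcal T(u)}\langle t,d\rangle<0$. Such directions exist by Lemma 1(a). In each face of $\mathcal C$ that contains a descent direction, choose one of unit length. These are the $d_i$, and (a) follows from upper semicontinuity.

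Fix $t_0\in\mathcal T(u)$. Maximize $\sum_is_i$ over the nonempty compact set described by

$$s_i\ge0,\qquad2c\sum_is_i\le\|t_0\|\,\|y-u\|,\qquad v:=y-u-2\sum_is_id_i\in\mathcal C.$$

Suppose that $v$ is a descent direction at a maximizer. Then

$$0>\langle t_0,v\rangle\ge-\|t_0\|\,\|y-u\|+2c\sum_is_i,$$

so the second constraint is inactive. The face that has $v$ in its relative interior contains some $d_i$. We can thus increase $s_i$, a contradiction.

Hence $v$ is not a descent direction, and $u+v\in W(u)$ for $y$ near $u$. Finally, $y-u-2s_id_i=v+2\sum_{l\ne i}s_ld_l\in\mathcal C$, so $y-2s_id_i\in K$ for $y$ near $u$. □

### 3.3 Convergence

The next lemma shows that the iterates must leave a neighbourhood of a non-solution, and that they can do so only by using a definite amount of relative error.

**Lemma 6** *Let $u\in K\setminus SOL(K,\mathcal T)$ satisfy (P$_\alpha$) and (7) with the same $\alpha$. There are an open neighbourhood $U$ of $u$, a number $\gamma>0$ and integers $k_0,\Lambda\ge2$ with the following property. Whenever $k\ge k_0$ and $x^k\in U$, some $m$ with $k<m\le\Lambda k$ satisfies*

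$$\sum_{j=k}^{m-1}\left(\frac{\sigma D_j}{m-j}\right)^{\alpha}\ge\gamma.\tag{8}$$

*Proof* Take $d_i$ and $c$ from Lemma 5, and put

$$\pi_i(x)=-\langle\nabla h(x),d_i\rangle,\qquad b=c/(8\overline\chi).$$

Choose $\rho>0$ so small that, for all $y\in K$ with $\|y-u\|\le2\rho$, both (7) and Lemma 5 apply, and moreover $s_i\le1$, $y-s_id_i\in V$ and $y+\rho d_i\in K$. Convexity gives $\rho\,\pi_i(x)\ge h(x)-h(x+\rho d_i)$. Hence there is $H\ge0$ with

$$\pi_i(x)\ge-H\qquad(x\in\operatorname{int}K,\ \|x-u\|\le2\rho).\tag{9}$$

Let $N\ge2+H/(2b)$ be an integer, to be fixed in Step 3. Choose $k_0$ such that, for $j\ge k_0$,

$$\delta_j\le c/2,\qquad\|y^j-x^j\|\le\rho,\qquad\|x^{j+1}-x^j\|\le\rho/(2N).$$

Let $k\ge k_0$ and $\|x^k-u\|<\rho/2$.

*Step 1: the exit time.* If $j\ge k$ and $\|x^j-u\|\le\rho$, then (4) and Lemma 5(a) give

$$\pi_i(x^{j+1})=\pi_i(x^j)+\chi_j^{-1}\langle t^j-e^j,d_i\rangle\le\pi_i(x^j)-4b.\tag{10}$$

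By (9) there is thus a first $m>k$ with $\|x^m-u\|>\rho$. The bound on the step lengths gives

$$\|x^m-u\|\le2\rho,\qquad m-k>N,\qquad\|x^{m-N}-u\|>\rho/2.$$

Furthermore, $4b(m-k)\le\pi_1(x^k)+H$. By (4) and boundedness of $\{t^j\}$ we have $\|\nabla h(x^k)\|=O(k)$. Hence $m\le\Lambda k$ for a fixed $\Lambda$.

*Step 2: counting backwards from the exit.* For $k\le j<m-N$, relations (9), (10) and the choice of $N$ imply

$$\pi_i(x^{j+1})\ge4b(m-j-1)-H\ge2b(m-j).$$

Let $s_i$ be the numbers which Lemma 5 assigns to $y^j$, and put $\hat y=y^j-s_id_i$. This is the midpoint of $y^j\in\operatorname{int}K$ and $y^j-2s_id_i\in K$. So $\hat y\in V\cap\operatorname{int}K$ and $\hat y-s_id_i\in K$. The three-point identity and (5) give

$$s_i\big(\pi_i(x^{j+1})-\pi_i(\hat y)\big)=D_h(y^j,x^{j+1})-D_h(y^j,\hat y)-D_h(\hat y,x^{j+1})\le\sigma D_j.$$

If $\pi_i(\hat y)\ge b(m-j)$, then $s_i\le\mu_{d_i}(b(m-j))$. Otherwise $s_i\,b(m-j)\le\sigma D_j$. In both cases

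$$s_i^\alpha\le\mu_{d_i}(b(m-j))^\alpha+\left(\frac{\sigma D_j}{b(m-j)}\right)^\alpha.\tag{11}$$

*Step 3: summation.* By (7) and Lemma 5(b), $\langle t^j,u-y^j\rangle\le C\sum_is_i^\alpha$. Sum (6) with $z=u$ over $k\le j<m-N$ and insert (11). With $C_1$ independent of $N$, $k$ and $m$, we obtain

$$D_h(u,x^{m-N})\le D_h(u,x^k)+C_1\sum_{j\ge k}\delta_j+C_1\sum_i\sum_{l>N}\mu_{d_i}(bl)^\alpha+C_1\sum_{j=k}^{m-1}\left(\frac{\sigma D_j}{m-j}\right)^\alpha.$$

By (B.2) there is $\gamma_0>0$ with $D_h(u,x)\ge4\gamma_0$ whenever $\|x-u\|\ge\rho/2$. The left-hand side is therefore at least $4\gamma_0$.

By (P$_\alpha$) we can fix $N$ so that the third term on the right is at most $\gamma_0$. Enlarge $k_0$ so that the second is at most $\gamma_0$. By (3), choose $U$ within distance $\rho/2$ of $u$ so that the first is at most $\gamma_0$. Then (8) holds with $\gamma=\gamma_0/C_1$. □

We can now prove the main results.

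**Theorem 2** *Assume (A.1)–(A.6). Then every cluster point of the bounded sequence $\{x^k\}$ solves $VI(K,\mathcal T)$. Moreover, either $\{x^k\}$ and $\{y^k\}$ converge to a solution, or $\mathcal T$ vanishes at every cluster point. This holds in particular for every kernel (2) and every $\sigma\in[0,1)$.*

*Proof* Suppose that a cluster point $u$ is not a solution. Then $u\ne x^*$ by Lemma 1(b). Lemmas 3(c), 4 and 6 apply with $\alpha=1$ and give $\sum_{j\ge k}D_j\ge\gamma$ for infinitely many $k$. This contradicts Lemma 3(a).

Now suppose that $\{x^k\}$ does not converge and that $\mathcal T(u)\ne0$ at a cluster point $u$. The cluster set is connected by Lemma 3(b), and it is not a singleton. It thus has no isolated point, and by continuity of $\mathcal T$ we may assume $u\ne x^*$. Since $u$ is a solution, it is a Minty point by Lemma 1(c). Lemma 3(c) and (d) now give $x^k\to u$, a contradiction. □

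Example 1 shows that the second alternative cannot be deleted.

**Theorem 3** *Assume (A.1)–(A.5) and one of (A.7), (A.8). Then $\{x^k\}$ and $\{y^k\}$ converge to a solution of $VI(K,\mathcal T)$.*

*Proof* First let $\sigma=0$. Then (8) is impossible, so by Lemmas 3(c), 4 and 6 every cluster point is a solution. By Lemma 1(c), every cluster point is a Minty point. If $x^*$ is the only one, we are done. Otherwise apply Lemma 3(c) and (d) to a cluster point $u\ne x^*$.

Now let $\sigma>0$, so that (A.7) holds and $K$ is polyhedral near $x^*$. Suppose that no cluster point is a solution. Then Lemma 6 applies with $\alpha=1/2$ at each of them. Finitely many of the neighbourhoods $U$ cover the compact cluster set, and their union contains $x^k$ for all large $k$.

Hence there are fixed $\gamma$ and $\Lambda$ such that, for *every* large $k$, (8) holds with some $m\le\Lambda k$. The Cauchy–Schwarz inequality gives

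$$\gamma^2\le\big(1+\ln(\Lambda k)\big)\sum_{j=k}^{\Lambda k-1}D_j.$$

Taking $k=\Lambda^l$ and summing over $l\ge l_0$, we find

$$\sum_jD_j\ge\sum_{l\ge l_0}\frac{\gamma^2}{1+(l+1)\ln\Lambda}=\infty,$$

contrary to Lemma 3(a).

So some cluster point $u$ is a solution, and hence a Minty point. The set $K$ is polyhedral near $u$: by hypothesis if $u=x^*$, and by Lemma 3(c) otherwise. Lemma 3(d) and (b) finish the proof. □

The relative error criterion also covers Nemirovski's explicit mirror-prox method [12].

**Corollary 1** *Assume (A.1)–(A.3) and (A.6). Let $\mathcal T$ be $L$-Lipschitz, let $h$ be strongly convex with modulus $\kappa$, and let $\chi>L/\kappa$. Then the conclusions of Theorem 2 hold for the iteration*

$$\nabla h(y^k)=\nabla h(x^k)-\chi^{-1}\mathcal T(x^k),\qquad\nabla h(x^{k+1})=\nabla h(x^k)-\chi^{-1}\mathcal T(y^k).$$

*Proof* The iteration is well defined by (B.3), and (4) holds with $\delta_k=0$. Strong convexity gives

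$$D_h(y^k,x^{k+1})\le\frac{\|\nabla h(y^k)-\nabla h(x^{k+1})\|^2}{2\kappa}\le\frac{L^2\|y^k-x^k\|^2}{2\kappa\chi^2}\le\Big(\frac L{\kappa\chi}\Big)^2D_k.$$

This is (5). □

## 4 Hölder continuity is not sufficient

The next result shows that the Lipschitz condition in (A.6) cannot be relaxed to a Hölder condition. It also shows that, for quasimonotone operators, the other conditions in (A.7) do not ensure that cluster points are solutions.

Write $x=(\xi,\zeta,r,s)$ for the points of $K=\mathbb R^2\times\mathbb R^2_+$, and let

$$h(x)=\tfrac12(\xi^2+\zeta^2)+\varphi(r)+\varphi(s),\qquad\varphi(r)=\begin{cases}r\ln r-r,&0\le r\le1,\\ \frac12(r-1)^2-1,&r\ge1.\end{cases}$$

This kernel satisfies (B.1)–(B.4), is strongly convex with modulus 1, and is of every type by Lemma 2(b).

**Theorem 4** *Let $q\ge4$ be an integer and $\beta=1-1/q$. There is a bounded, quasimonotone, weakly monotone and $\beta$-Hölder continuous operator $\mathcal T:K\to\mathbb R^4$ with Minty point $0$ and the following property. Algorithm 1 with $\sigma=0$, $\chi_k=1$ and suitable summable $\delta_k$ has strongly monotone subproblems and admits a run with a cluster point that is not a solution.*

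*Proof* The run will alternate between two arcs near the facets $r=0$ and $s=0$. Between the arcs it pauses, and during each pause one coordinate is pushed extremely close to zero.

*Step 1: the operator.* Let $Bx=(r-s,0,-\xi,\xi)$ and $\Sigma x=(-\xi,\zeta,s,r)$. The map $B$ is skew-symmetric. The map $\Sigma$ is an orthogonal involution which commutes with $B$ and preserves $K$ and $h$. Put

$$Q=rs^{2q}+\zeta^{2q},\qquad G(\zeta,r,s)=Q^{1/q}.$$

The function $G$ is concave in $r$ and nondecreasing in $r$ and $s$. It is convex in $(\zeta,s)$, being the square of a weighted $\ell_{2q}$-norm. With subscripts denoting partial derivatives, define

$$R(x)=qQ^\beta Bx+(0,Q_\zeta,-Q_r,Q_s),\qquad F=(2-\sqrt Q)R.$$

On $\operatorname{int}K$ we have $R=qQ^\beta S$, where $S(x)=Bx+(0,G_\zeta,-G_r,G_s)$. Convexity and concavity give

$$\langle S(x),x'-x\rangle\le\langle Bx,x'\rangle+G(\zeta',r,s')-G(\zeta,r',s)\qquad(x\in\operatorname{int}K,\ x'\in K).\tag{12}$$

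For $j\ge4$ let $\eta_j=3^{-j}$ and $v_j=(0,60\eta_j,-1,2)$. Define

$$A=\{x\in K:\ 4r+|\zeta|<s<1,\ |\xi|<2\},$$

$$P_j=\{x\in K:\ |\xi-1|<\tfrac12,\ |\zeta-\eta_j|<\tfrac14\eta_j,\ r+s<\eta_j^2\}.$$

Note that $Q<1$ on $A$. The *cells* $A$, $\Sigma A$ and $\Sigma^jP_j$ are pairwise disjoint, convex and relatively open in $K$. To them we assign the fields $F$, $\Sigma F\Sigma$ and $\Sigma^jv_j$, respectively. On a cell $Z$ with field $F_Z$ put

$$\mathcal T(x)=\lambda\operatorname{dist}(x,K\setminus Z)\,F_Z(x),$$

where $\lambda\in(0,1]$ is a constant. Put $\mathcal T=0$ outside the cells.

*Step 2: regularity.* The fields are uniformly bounded and uniformly $\beta$-Hölder on their cells. Also, $\|\mathcal T(x)\|\le C\|x-x'\|$ whenever $x'\in K$ lies outside the cell of $x$. Hence $\mathcal T$ is bounded and $\beta$-Hölder.

On $\operatorname{int}A$ we have $|Q_\zeta|,|Q_s|\le2qQ^\beta$, and so $R=-\nabla Q+O(Q^\beta)$. For a unit vector $v$ and $w=\langle\nabla Q,v\rangle$, differentiation gives

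$$\langle F'(x)v,v\rangle\ge\frac{w^2}{2\sqrt Q}-C|w|Q^{\beta-1}-C\ge-\frac{C^2}2Q^{2\beta-3/2}-C.$$

This is bounded below because $\beta\ge3/4$. Thus $F$ is weakly monotone on $A$.

Multiplying a bounded weakly monotone field by a bounded nonnegative Lipschitz function preserves weak monotonicity. Pairs of points which do not share a cell are covered by the estimate $\|\mathcal T(x)\|\le C\|x-x'\|$. So $\mathcal T$ is weakly monotone. We fix $\lambda$ so small that its modulus is below 1. Then $\mathcal T+\nabla h$ is strongly monotone.

*Step 3: quasimonotonicity.* We must show that $\langle\mathcal T(x),x'-x\rangle$ and $\langle\mathcal T(x'),x-x'\rangle$ are never both positive. By continuity we may take $x,x'\in\operatorname{int}K$, and we may assume that both lie in cells.

For $x,x'\in A$, the two inequalities (12) have right-hand sides with sum zero. The case $x,x'\in\Sigma A$ is symmetric. For $x\in A$ and $x'\in\Sigma A$, apply (12) to $(x,x')$ and to $(\Sigma x',\Sigma x)$. The right-hand sides add up to

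$$\big[G(\zeta',r,s')-G(\zeta',s,r')\big]+\big[G(\zeta,s',r)-G(\zeta,r',s)\big]\le0,$$

because $r\le s$ and $s'\le r'$. Within one cell $\Sigma^jP_j$ the direction of $\mathcal T$ is constant, so there is nothing to prove.

In the remaining cases we may, after applying $\Sigma^j$, assume that $x'\in P_j$ and that $x$ lies in $A$, in $\Sigma A$, or in $P_i\cup\Sigma P_i$ with $i>j$. We have $60\eta_j\le1$ and

$$\langle v_j,x-x'\rangle\le60\eta_j\zeta+2s-r-44\eta_j^2.\tag{13}$$

The right-hand side is negative in each of these cases:

- $x\in P_i\cup\Sigma P_i$ with $i>j$, since then $\zeta<\frac5{12}\eta_j$ and $s<\eta_j^2$;
- $x\in\Sigma A$, since then $r>4s+|\zeta|$;
- $x\in A$ and $s\le14\eta_j^2$, since then $|\zeta|+2s\le42\eta_j^2$.

If $x\in A$ and $s>14\eta_j^2$, then (12) gives

$$\langle S(x),x'-x\rangle\le(r-s)\xi'+\xi(s'-r')+s'^2+\zeta'^2\le-\tfrac38s+4\eta_j^2<0.$$

Hence $\mathcal T$ is quasimonotone. Taking $x'=0$ in (12) and $x=0$ in (13) shows that $0$ is a Minty point.

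*Step 4: the arcs.* We construct finite pieces of the run for each $j\ge j_0$, with $j_0$ large. The *error* of a step from $x$ to $x^+$ is $\|\mathcal T(x^+)+\nabla h(x^+)-\nabla h(x)\|$. At all points used, $\nabla h(x)=(\xi,\zeta,\ln r,\ln s)$.

Let $\xi(\tau)=\tanh(\tau/2)$ and $s(\tau)=\frac12(1-\xi(\tau)^2)$. Then $\xi'=s$ and $(\ln s)'=-\xi$. Define $\tau_j>0$ by $s(\pm\tau_j)=e^{-3j}$, so that $\tau_j=O(j)$. Put

$$\varepsilon=j^{-2},\qquad\Gamma(\tau)=(\xi(\tau),\varepsilon s(\tau),0,s(\tau))\in A.$$

Direct substitution gives

$$\mathcal T(\Gamma(\tau))=a(\tau)\big(-s,\ 2\varepsilon s,\ -\xi-q^{-1}\varepsilon^{2-2q}s^2,\ \xi\big),$$

where $a=\lambda\operatorname{dist}(\Gamma,K\setminus A)(2-\sqrt Q)\,q(\varepsilon s)^{2q-2}$. For $|\tau|\le\tau_j+1$ we have $e^{-Cj}\le a(\tau)\le C\varepsilon<1$.

Start at $\theta_0=-\tau_j$. By the intermediate value theorem choose $\theta_{i+1}\in(\theta_i,\theta_i+1)$ with

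$$\theta_{i+1}=\theta_i+a(\theta_{i+1}).\tag{14}$$

Stop as soon as $\theta_i\ge\tau_j$. This takes at most $e^{O(j)}$ steps.

Given $\ell_j\in[2^{j-1},2^j]$, define

$$\ln r_0=-\ell_j,\qquad\ln r_{i+1}=\ln r_i-\mathcal T_3(\Gamma(\theta_{i+1})),$$

where $\mathcal T_3$ is the third component. The $j$-th *arc* consists of the points $\Gamma(\theta_i)+(0,0,r_i,0)$. For large $j$,

$$|\ln r_i+\ell_j|\le(2\tau_j+1)(1+\varepsilon^{2-2q})\le j^{4q}.\tag{15}$$

In particular, these points lie in $\operatorname{int}A$.

To bound the errors, first evaluate $\mathcal T$ at $\Gamma(\theta_{i+1})$.

- The third component of the error is zero.
- The first and fourth components are rectangle-rule errors for $\int s$ and $\int\xi$. They sum to $O(\varepsilon)$, because $s$ and $\xi$ have bounded variation on $\mathbb R$ and the mesh is $O(\varepsilon)$.
- The second components sum to $O(\varepsilon)$, because $s$ is integrable and has bounded variation.

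Evaluating $\mathcal T$ at the actual points adds at most $e^{O(j)}\exp(-\beta(2^{j-1}-j^{4q}))$, by (15). The total error on the arc is therefore $O(j^{-2})$.

At the last point of the arc,

$$\nabla h=(1,0,-\ell_j',-3j)+O(j^{-2}),\qquad\text{where }|\ell_j'-\ell_j|\le j^{4q}.$$

*Step 5: the pauses.* Put $\omega_j=\ell_j'-3(j+1)$. For $0\le\tau\le\omega_j+1$, the curve

$$\tau\mapsto\big(1,\ \eta_j,\ e^{-\ell_j'+\tau},\ e^{-3j-2\tau}\big)$$

lies in $P_j$, since $2e^{-3j}<9^{-j}$. Along it, $\mathcal T$ is given in the frame $\Sigma^j$ by $a(\tau)v_j$, with a new continuous function $0<a\le\eta_j$.

Discretize this curve by (14), starting at $0$ and stopping once $\omega_j$ is reached or passed. This is the $j$-th *pause*. Only the second component of the error is nonzero, and its sum is at most $60\eta_j(\omega_j+1)=O((2/3)^j)$.

Set $\ell_{j+1}=3j+2\omega_j$. At the last point of the pause,

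$$\nabla h=(1,0,-3(j+1),-\ell_{j+1})+O(\eta_j).$$

We have $|\ell_{j+1}-2\ell_j|\le3j^{4q}$. Starting from $\ell_{j_0}=\frac34\,2^{j_0}$ with $j_0$ large, we therefore get $\ell_j\in[2^{j-1},2^j]$ for all $j\ge j_0$, as Step 4 requires.

*Step 6: concatenation.* Apply $\Sigma^j$ to the $j$-th arc and the $j$-th pause, and list the pieces in order. The values of $\nabla h$ at the end of one piece and at the start of the next differ by $O(j^{-2})$. Delete the initial point of every piece except the first. This increases one error per piece by $O(j^{-2})$.

The result is a run of Algorithm 1 with summable errors. No iterate is a solution, since all iterates are interior points with $\mathcal T\ne0$.

The arcs with even $j$ accumulate at $u=(0,0,0,\frac12)\in A$. There $\mathcal T(u)=(0,0,-c,0)$ with $c>0$. Since $u+(0,0,1,0)\in K$, the point $u$ is not a solution. □

## 5 Concluding remarks

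For locally Lipschitz operators with a Minty point and kernels of type 1, quasimonotonicity alone forces all cluster points of the BPPA to be solutions. Example 1 shows that convergence of the whole sequence can fail on the zero set. Theorem 4 shows that the Hölder exponent 1 is optimal for the inexact method. That counterexample uses nonzero summable errors, and we make no claim about exact runs.

Theorem 3 gives convergence without the CPP for two classes of set-valued pseudomonotone operators. It exchanges the CPP for conditions on the operator and the kernel, so it does not contain all of Theorem 1. We do not know whether type $1/2$ in (A.7) can be replaced by type 1. More generally, it remains open whether pseudomonotonicity and (A.1)–(A.5) suffice for every kernel (2).
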